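# A vertical boundary of the spin glass phase at finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the boundary of the spin glass (SG) phase of the ferromagnetically biased ±J model on random $C$-regular graphs. For $C=4$ and every positive temperature up to the SG temperature, we prove that the free energy keeps its unbiased value exactly when the bias is at most $\rho_c=(C-1)^{-1/2}$. The boundary is therefore the vertical line through the multicritical point. For every even $C\ge4$ we prove the same on an explicit temperature interval below that point, and there we also show that $\rho_c$ is the infimum of the biases with spontaneous magnetization. This interval covers all but a fraction $O(C^{-1/4})$ of the SG temperature range. The proof rests on an instability of belief propagation around its replica symmetry breaking fixed point.

---

Instabilities of belief propagation (BP) offer a direct route to the phase diagram of a sparse spin glass. In this way Kabashima [1] obtained the two boundaries of the paramagnetic phase of the ±J model of connectivity $C$. In his diagram for $C=4$, the boundary between the SG and ferromagnetic phases was left as a conjecture. It lies where replica symmetry is broken, so the fixed point to be perturbed is not explicitly known.

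The shape of this boundary is an old question. Gauge symmetry excludes ferromagnetic order at biases below that of the multicritical point, and Nishimori argued that the boundary is vertical [2]. For the Sherrington–Kirkpatrick (SK) model, verticality was predicted by Toulouse [3] and recently proved by Pei [4], building on Lopatto's theorem on the Parisi measure [5]. Pei also showed that it fails in other models. At finite connectivity, the available calculations bend toward larger bias. This is so for the recursion on a tree with fixed boundary conditions [6]. It is also so for $C=3$ at zero temperature, where the replica symmetric and one-step approximations give $0.75$ and $0.715$, against the vertical value $0.707$ [7].

Our purpose is to determine the boundary on the random graph itself, for even $C$ and in the temperature ranges stated below. We know of no earlier exact determination at finite connectivity.

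We take the $C$-regular configuration model on $N$ vertices, with independent couplings $J_e=\pm1$ of mean $\rho\in[0,1]$. Put $k=C-1$, $\theta=\tanh\beta$ and $\rho_c=k^{-1/2}$. The multicritical point is $\theta=\rho=\rho_c$. Define the free energy and the spontaneous magnetization by

$$F_N(\rho,H)=\frac1N\,\mathbb E\log\Big(2^{-N}\sum_\sigma e^{H\sum_i\sigma_i}\prod_{e=ij}(1+\theta J_e\sigma_i\sigma_j)\Big),$$

$$m_*(\rho)=\lim_{H\downarrow0}\limsup_{N\to\infty}\frac{F_N(\rho,H)-F_N(\rho,0)}H .$$

**Theorem.** *Let $C\ge4$ be even and $k^{-1/2}\le\theta<1$. Then $F_0=\lim F_N(0,0)$ exists, and the following hold.*

*(a) $F_N(\rho,0)\to F_0$ for $\rho\le\rho_c$, and $m_*(\rho)=0$ for $\rho<\rho_c$.*

*(b) If $C=4$, then $\liminf F_N(\rho,0)>F_0$ for every $\rho>\rho_c$.*

*(c) The conclusion of (b) holds for every even $C\geq4$ when*

$$4\theta^2(k\theta^2-1)<(1-\theta^2)^2(1-k\theta^6).\tag{1}$$

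*In this case $m_*>0$ on a subset of positive measure of every interval $(\rho_c,\rho_1)$.*

Condition (1) holds on a nontrivial interval starting at $\theta=k^{-1/2}$, and whenever $k^{-1/2}\le\theta\le\frac12k^{-1/4}$. In the units of [1], the line in (b) is $J_0/J=2/\sqrt3$. The transition in (b) is ferromagnetic in the following sense. We have $\partial_\rho F_N(\rho,0)=\frac C2\mathbb E\operatorname{artanh}(\theta\langle\sigma_i\sigma_j\rangle)$, where $ij$ is a random edge and the correlation is taken after deleting it. Thus $F_N$ grows only when these distant spins prefer to align.

We first set up BP for hierarchical messages. We then show that the finite system obeys its fixed point equation, examine the stability of the unbiased fixed point, and deduce the phase boundary. Constants in $\lesssim$ and $O(\cdot)$ depend on $C$, $\beta$ and any indicated subscripts.

A *filtered space* will be a finite probability space with a right-continuous filtration $(\mathcal F_t)_{0\le t\le1}$, where $\mathcal F_1$ contains all events. Time $0$ counts as a jump time if $\mathcal F_0$ is nontrivial. Put $\psi_1(X)=X$, keep $\psi_t(X)$ constant between jump times, and set

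$$\psi_{t-}(X)=t^{-1}\log\mathbb E[e^{t\psi_t(X)}\mid\mathcal F_{t-}]\quad(t>0),\qquad\psi(X)=\mathbb E\psi_0(X).$$

The *tilt* by $X$, denoted by a superscript, has density $\prod_{t>0}e^{t(\psi_t(X)-\psi_{t-}(X))}$. The recursion gives

$$\psi_t(X+Y)=\psi_t(X)+\psi^X_t(Y),\quad\psi'(X)Y=\mathbb E^XY,\quad\psi''(X)(Y,Z)=\sum_tt\,\mathbb E^X[\Delta_tY\Delta_tZ],\tag{2}$$

where $\Delta_t$ denotes martingale increments under the tilt. For a sum of variables on independent filtered spaces, $\psi$ is additive and the tilt is a product.

**Lemma 1.** *Suppose all jump times lie in $[x-\eta,x]$, and let $\bar\psi(X)=x^{-1}\log\mathbb Ee^{xX}$. With constants depending only on a bound for $|X|$,*

$$|(\psi-\bar\psi)'(X)Y|\lesssim\eta\|Y\|_2,\quad|(\psi-\bar\psi)''(X)(Y,Z)|\lesssim\eta\|Y\|_2\|Z\|_2,\quad|(\psi-\bar\psi)(X)|\lesssim\eta\,\mathbb EX^2.$$

*Proof.* By summation by parts, the logarithm of the tilt density is

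$$x(X-\psi(X))-\int_{x-\eta}^x(\psi_t(X)-\psi(X))\,dt.$$

The two tilts thus differ by a factor $1+O(\eta)$, and (2) gives the first two bounds. The third follows because $\psi-\bar\psi$ vanishes to first order at $0$. ∎

With $x=\eta=1$, the same formula shows that tilts by bounded variables have densities bounded above and below. Hence $\psi_t$ is Lipschitz in $L^1$ on uniformly bounded variables.

We use the following standard facts on Ruelle cascades [8, 9]. There is a random average $\langle\cdot\rangle$ such that

$$\psi(X)=\mathbb E\log\langle e^X\rangle,\qquad\mathbb E^XY=\mathbb E\big[\langle Ye^X\rangle/\langle e^X\rangle\big].$$

To sample $n$ replicas from $\mathbb E\langle\cdot\rangle$, first draw a Bolthausen–Sznitman genealogy $\tau$ on $n$ leaves, with law $P_n$. Replicas that split at time $t$ share $\mathcal F_t$ and then evolve independently.

The laws $P_n$ are exchangeable and consistent, and the branch times of each tree shape have a density. In the partition at time $x$, replica $i+1$ joins a given block of size $j$ with probability $(j-x)/i$. Given that partition, the genealogies inside the blocks and the genealogy of the blocks are independent. The law inside a block depends only on its size, and two blocks split at a uniform time in $[0,x]$.

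A *finite message* $\mu$ is a variable $s\in(-1,1)$ on a filtered space. These are the trial objects of Mézard and Parisi [10]. We identify $\mu$ with the vector $Q_\mu(\tau)=\mathbb E[s^1\cdots s^n\mid\tau]$, using the inner product

$$(\mu,\nu)=\sum_{n\ge1}\frac1n\int Q_\mu Q_\nu\,dP_n.$$

Let $\mathcal H$ be the closed span of the finite messages. Convex combinations are realized by mixing at time $0$. Let $\mathcal M_r$ be the closure of the finite messages with $|s|\le r$, and put $\mathcal M=\mathcal M_{\sqrt\theta}$. Elements of these closures, for $r<1$, are called messages.

The maps $R:s\mapsto-s$ and $S:s\mapsto\sqrt\theta s$ multiply the $n$-th component by $(-1)^n$ and $\theta^{n/2}$. Subscripts $e$ and $o$ denote even and odd parts under $R$. The *state* $\omega^t$ of a finite message is the random message obtained by conditioning on $\mathcal F_t$.

For independent messages put

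$$V(\mu_1,\dots,\mu_j)=\psi\Big(\log\tfrac12\sum_{\sigma=\pm1}\prod_i(1+\sigma s_i)\Big).$$

Expanding the logarithm in the cascade representation gives $V(\mu,\nu)=-(\mu,R\nu)$. The BP product $\mu\nu$ is the variable $(s+s')/(1+ss')$ under the tilt by $\log(1+ss')$. By (2) it is commutative and associative, and

$$V(\mu_1,\mu_2,\mu_3,\dots)=V(\mu_1,\mu_2)+V(\mu_1\mu_2,\mu_3,\dots).\tag{3}$$

We extend $V$ and the product multilinearly to formal combinations. The unit of the product is $s=0$, whose vector is zero. Every vector in the span of the messages is therefore represented by a combination of total mass zero.

**Lemma 2.** *(i) For $0<r<1$, the set $\mathcal M_r$ is compact and convex, and its span is dense in $\mathcal H$.*

*(ii) The states of a finite message in $\mathcal M$ satisfy $\sum_i\mathbb E\|\omega^{t_{i+1}}-\omega^{t_i}\|^2\lesssim1$ for all $t_0<t_1<\cdots$.*

*(iii) Multiplication of zero-mass combinations by $\mu$ defines a contraction $M_\mu$ of $\mathcal H$, with adjoint $M_{R\mu}$.*

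*Proof.* For a genealogy, set $Z_v=s$ at the leaves. At a branch point $v$ with time $t_v$ and children $u$, set $Z_v=\prod_u\mathbb E[Z_u\mid\mathcal F_{t_v}]$. Then $Q_\mu=\mathbb EZ_{\rm root}$.

As a function of one time $t_v$, this equals $\mathbb E[YZ_v]$, where $|Y|\le1$ and $Y$ is measurable at the parent's time. Here $Z_v$ is a product of at most $n$ martingales bounded by $1$. Taylor's formula and orthogonality of increments bound the variation in $t_v$ by $n^2$. The Kolmogorov–Riesz criterion and $|Q_\mu|\le r^n$ give compactness.

A vector orthogonal to $\mathcal M_r$ is orthogonal to all small rescalings of any message $\mu$. It is then orthogonal to each component of $\mu$, which proves density.

The coordinate $Q_{\omega^t}(\tau)$ is the product of $\mathbb E[Z_B\mid\mathcal F_t]$ over the subtrees $B$ carried by the blocks at time $t$. Between branch times it is a product of at most $n$ bounded martingales. Its expected squared increments thus sum to $O(n^3\theta^n)$, which gives (ii).

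For zero-mass $\xi,\zeta$, identity (3) gives $V(\mu\xi,\zeta)=V(\xi,\mu,\zeta)=V(\xi,\mu\zeta)$. Hence $(\mu\xi,\zeta)=(\xi,(R\mu)\zeta)$. This quantity is bounded uniformly in $\mu$, since changing one variable within $[-r,r]$ changes the logarithm in $V$ by at most $\log\frac{1+r}{1-r}$. With $\nu=\mu\,R\mu$, repeated use of Cauchy–Schwarz gives

$$\|\mu\xi\|^2=(\xi,\nu\xi)\le\|\xi\|^{2(1-2^{-j})}(\xi,\nu^{2^j}\xi)^{2^{-j}}.$$

Letting $j\to\infty$ proves (iii). ∎

The last step is a familiar one for positive definite functions on semigroups [11]. By (iii), the product and $V$ extend continuously to all messages, and $M_\mu$ is strongly continuous in $\mu$.

Let $e_H$ be the constant message $\tanh H$, and let $\iota=\lim_{H\to0}e_H/H$ be the unit vector of the component $n=1$. For $p\in\mathcal M$ put $a=S(p_e+\rho p_o)$, and define

$$\mathcal B_{\rho,H}\,p=S(e_Ha^k),\qquad m(p)=(\iota,e_Ha^C),\qquad U_\rho(\mu,\nu)=-(\mu_e,\nu_e)+\rho(\mu_o,\nu_o),$$

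$$\Phi_{\rho,H}(p)=\log\cosh H+V(e_H,a,\dots,a)-\tfrac C2U_\rho(p,p),$$

with $C$ copies of $a$. These are the BP update, the magnetization, the edge term and the Bethe functional. We omit the subscripts when $\rho=H=0$. For now, let $F_0$ denote the minimum of $\Phi$ over the even elements $\mathcal M_e$ of $\mathcal M$. We identify it with $\lim F_N(0,0)$ below.

We need one more operation. Take finitely many finite messages with no jump time before $x>0$, and a probability vector $u$ on them. Let $[u]$ be the message that selects one of them at time $x$ according to $u$. If no message entering $X$ has a jump time before $x$, then

$$e^{x\psi(X)}\ \text{is linear in }u\text{ whenever }[u]\text{ is one of its independent arguments.}\tag{4}$$

Apply this to mixtures of $\omega$ and $\omega'$ with the unit, and differentiate in both weights at zero. For $\omega,\omega'$ with no jump time before $x$ we obtain

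$$1-e^{-x(\omega,\omega')}=x(\check\omega,\check\omega'),\tag{5}$$

where $\check\omega$ is the restriction of $\omega$ to genealogies that do not branch before $x$.

We now turn to the macroscopic equations of the finite system. Fix a finite $\nu\in\mathcal M$ with rational jump times. Take $N$ spins with $C$ half-edges each, and an even number $L$ of leaves with one half-edge each. Half-edge $i$ carries a variable $X_i$, equal to $\sqrt\theta\sigma$ at a spin $\sigma$ and to an independent copy of $\nu$ at a leaf.

Leave $c$ uniformly chosen half-edges free, and match the others uniformly. A matched pair has weight $1+JX_iX_j$, and a spin has weight $e^{H\sigma}$. Spins are uniform and are revealed at time $1$.

We also add *marks*. Given a finite family $\mathcal Y\subset\mathcal M$ of finite messages and an integer $K$, insert for each $y\in\mathcal Y$ an independent uniform number in $\{0,\dots,K\}$ of factors $1+yX_i$. Each uses a fresh copy of $y$ and an independent uniform free half-edge. The graph, the couplings, and the numbers and positions of the marks belong to $\mathcal F_0$.

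Let $\mathcal Z$ be $\psi$ of the logarithm of the total weight. In the next two proofs, $\mathbb E$ and $\psi_t$ refer to the tilt by this logarithm. Let $\omega_i^t$ be the state of $X_i$ under that tilt. For $1/\varepsilon\in\mathbb N$ put

$$p=\frac1c\sum_{i\ \rm free}\omega_i^\varepsilon,\qquad q_\tau=\frac1c\sum_{i\ \rm free}X_i^1\cdots X_i^n,$$

where the replicas are drawn conditionally on $\mathcal F_\varepsilon$, with genealogy $\tau\sim P_n$.

**Lemma 3.** *One can choose $\mathcal Y$ and $K$, depending only on $\varepsilon,\nu,\theta$, so that $\sum_nn^{-1}\mathbb E(q_\tau-Q_p(\tau))^2\lesssim\varepsilon$.*

Concentration of this kind underlies the recent proofs of the Mézard–Parisi formula [12, 13]. We borrow from that work the idea of comparing nearby levels of a fine hierarchy. We give a proof based on stochastic stability [14], since we need the statement jointly with the leaves.

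*Proof.* Use a grid of mesh $\Delta$ containing all jump times and all multiples of $\varepsilon$. Below, $o(1)$ refers to $K\to\infty$ followed by $\Delta\to0$, uniformly in the system and the grid times. For each $\Delta$ only finitely many marks will occur, and they form $\mathcal Y$.

Let $i,i'$ be independent uniform free half-edges, included in $\mathcal F_0$. Put $Y=\log(1+yX_i)$ and $Y'=\log(1+y'X_{i'})$. One extra mark changes the law of the disorder by at most $1/(K+1)$ in total variation. By (2),

$$\psi(Y+Y')-\psi(Y)-\psi(Y')=O(1/K).\tag{6}$$

*Conditional additivity.* Let $t\ge\varepsilon$ be a grid time, and suppose $y,y'$ have no jump time in $[0,t]$. We claim that

$$\mathbb E|\psi_t(Y+Y')-\psi_t(Y)-\psi_t(Y')|=o(1).\tag{7}$$

This is trivial for $t=1$. Otherwise multiply $y,y'$ by fair coins $b,b'\in\{0,1\}$, each revealed either at $t$ or at $t'=t+\Delta$. Let $\pi$ be the $\mathcal F_t$-measurable law on $(b,b')$ proportional to $e^{t'\psi_t(bY+b'Y')}$.

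Integrate out the coins. The derivative of $t^{-1}\log\mathbb Ee^{tZ}$ in $t$ is $t^{-2}$ times the relative entropy of the tilt. So revealing a set of coins early lowers the resulting $\mathcal F_t$-measurable variable by $\Delta/t'^2$ times the relative entropy of their $\pi$-marginal, up to $O_\varepsilon(\Delta^2)$.

Take the alternating sum of (6) over the four choices of times. By (2) and the bounds on tilts, the mutual information of $\pi$ has mean $O_\varepsilon(\Delta+1/(K\Delta))$. The entries of $\pi$ are bounded below, so this information dominates a constant times the squared log odds ratio. That log ratio is $t'$ times the expression in (7), proving the claim.

*Conditional covariances.* For such $y,y'$, let $A=e^{tV(\omega_i^t,y)}$ and $A'=e^{tV(\omega_{i'}^t,y')}$. Switch each mark on with a small probability $u$, decided at time $t$. By (7) at time $t$, the two marks act, up to $o(1)$, as the sum of

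$$t^{-1}\log(1+u(A-1))\quad\text{and}\quad t^{-1}\log(1+u(A'-1)).$$

Apply (7) to the switched marks at a grid time $s\in[\varepsilon,t)$, and expand in $u$. Third derivatives of $\psi_s$ are bounded, being cumulants in the cascade. Thus

$$B_s:=\mathbb E\Big[\sum_{r>s}r\,\Delta_rA\,\Delta_rA'\Bigm|\mathcal F_s\Big]\quad\text{satisfies}\quad\mathbb E|B_s|\le O_\varepsilon(u)+o(1).$$

Now $\operatorname{Cov}(A,A'\mid\mathcal F_s)=\mathbb E[\sum_{r>s}(B_{r-\Delta}-B_r)/r\mid\mathcal F_s]$. Summation by parts bounds its $L^1$ norm by $(2/\varepsilon)\max_r\mathbb E|B_r|$, which can be made arbitrarily small.

*Conclusion.* Put $Z_t=-(\omega_i^t,\omega_{i'}^t)$, and let $s<t$ be consecutive positive multiples of $\varepsilon$. By (5) and compactness, $e^{tZ_t}$ is uniformly approximated by a bi-affine function of finitely many variables $A$ and $A'$. Indeed, one projects $\check\omega$ onto the span of the vectors $\check y$ from a fine net with rational jump times.

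Consequently $\mathbb E[e^{tZ_t}\mid\mathcal F_s]$ changes arbitrarily little in $L^1$ if the two half-edges follow independent copies of the future after time $s$. For independent futures, $\psi_s(Z_t)=Z_s$ exactly. Applying Lemma 1 to $Z_t-Z_s$ under both laws, we can arrange that

$$\mathbb E|\psi_s(Z_t)-Z_s|\lesssim\varepsilon\,\mathbb E\|\omega_i^t-\omega_i^s\|^2+\varepsilon^2.$$

Telescoping with Lemma 2(ii) gives $\mathbb E|\psi_\varepsilon(Z_1)-Z_\varepsilon|\lesssim\varepsilon$. Since $Z_1=\log(1-X_iX_{i'})$, the averages of these two terms over $i,i'$ are $-\sum_nn^{-1}\mathbb E[q_\tau^2\mid\mathcal F_\varepsilon]$ and $-\|p\|^2$. Finally, $\mathbb E[q_\tau\mid\tau,\mathcal F_\varepsilon]=Q_p(\tau)$. ∎

The next statement is a cavity computation in the manner of [15, 16]. Its use of enriched models and critical points follows [17].

**Proposition 4.** *Every sequence $N_1\to\infty$ has a subsequence along which there is a locally Lipschitz function $g(n,l,\rho,H)$, for $n,l\ge0$ and $\rho,H\in[0,1]$, with*

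$$g(n,0,\rho,H)=\lim n\,[F_{\lfloor nN_1\rfloor}(\rho,H)-F_0],\qquad g(0,l,0,0)=0,$$

*and with the following property. Fix any of the four variables. For almost all values of the others, with $n>0$, there is a law of $p\in\mathcal M$ supported on solutions of*

$$p=(1-h)\mathcal B_{\rho,H}\,p+h\nu,\qquad h=l/(Cn+l),\tag{8}$$

*such that the derivatives in the free variables are*

$$\begin{aligned}\partial_ng&=\mathbb E\Phi_{\rho,H}(p)-F_0,&\partial_lg&=\mathbb E\big[\tfrac12\|p_e-\nu_e\|^2+\rho(\nu_o,p_o)-\tfrac\rho2\|p_o\|^2\big],\\ \partial_\rho g&=\tfrac12(Cn+l)\,\mathbb E\|p_o\|^2,&\partial_Hg&=n\,\mathbb Em(p).\end{aligned}\tag{9}$$

*For $n=1$ and $l=H=0$, also $\mathbb Em(p)^2\le m_*(\rho)$ for almost every $\rho$.*

*Proof.* Take $c=\sqrt{N_1}+O(1)$ even, and $CN+L$ of order $N_1$. Let $\varepsilon\to0$ so slowly that there are at most $\log N_1$ marks.

Attach a bounded number of new spins, leaves or edges to uniform free half-edges, with total weight $W$. The $n$-th moment of $\langle W\rangle$, averaged over the attachments, is a polynomial in multi-overlaps of $n$ replicas. Approximate the logarithm by polynomials and use Lemma 3. This gives the *cavity rule*: the average of $\psi_\varepsilon(\log W)$ over attachments is within $o(1)$, in $L^1$, of its value with the $X_i$ replaced by independent copies of $p$. The rule is uniform in any further independent message from $\mathcal M$ that enters $W$ and has no jump time in $(0,\varepsilon]$. Also $\psi(\log W)=\mathbb E\psi_\varepsilon(\log W)+O(\varepsilon)$.

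Start with $c+C$ free half-edges. Adding a spin with $C$ edges gives the system with $N+1$ spins, while adding $C/2$ edges gives the system with $N$ spins. These couplings of configuration models fail with probability $O(N_1^{-1/2}\log N_1)$. On failure, boundedly many switchings and a relocation of the marks repair them. Hence the increment of $\mathcal Z$ in $N$ is $\mathbb E\Phi_{\rho,H}(p)+o(1)$.

Similarly, replacing one edge by two leaves gives the increment $\mathbb E[2U_\rho(\nu,p)-U_\rho(p,p)]+o(1)$. Differentiating the law of one coupling in $\rho$ gives $\mathbb E\|p_o\|^2+o(1)$ per edge.

For (8), note that a fraction $h+o(1)$ of the free half-edges belong to leaves. Almost all of these are unmarked, so they contribute $h\nu+o(1)$ to $p$.

If a uniform free half-edge $i$ belongs to a spin, delete that spin. Up to $o(1)$ in total variation, this leaves a system with $c+C-2$ free half-edges, to which the spin is attached at $k$ uniform ones. Let $p'$ be the message of this smaller system. Reattachment changes the law on $\mathcal F_\varepsilon$ by a factor $1+O(\varepsilon)$. It changes the conditional law of $n$ replicas with a given genealogy by a factor bounded in terms of $n$. Lemma 3 for the smaller system therefore gives $p=p'+o(1)$ in probability.

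By (2) and the cavity rule, $V(y,\omega_i^\varepsilon)$ has average $V(y,\mathcal B_{\rho,H}p')+o(1)$ over the attachments, also when $y$ depends on $p'$. Write $\hat p$ for the right side of (8). We obtain $\mathbb E(y,p-\hat p)=o(1)$ for both $y=p$ and $y=\hat p$. Subtraction gives $\mathbb E\|p-\hat p\|^2\to0$.

Deleting a uniform spin and differentiating in its field gives, in the same way,

$$\mathbb E\Big[\varphi(p)\,N^{-1}\textstyle\sum_i\sigma_i\Big]=\mathbb E[\varphi(p)m(p)]+o(1)$$

for continuous $\varphi$. The choice $\varphi=1$ computes $\partial_H\mathcal Z$. For $L=H=0$, the choice $\varphi=m$ gives $\mathbb Em(p)^2\le\mathbb E|N^{-1}\sum\sigma_i|+o(1)$. For every $H'>0$, convexity and $e^{|z|}\le2\cosh z$ bound the last mean by $[F_N(\rho,H')-F_N(\rho,0)]/H'+o(1)$.

The increments are bounded. Hence $N_1^{-1}(\mathcal Z-NF_0+\frac L2\|\nu_e\|^2)$, with $N\approx nN_1$ and $L\approx lN_1$, has a locally uniform subsequential limit $g$. For $N=\rho=0$ the leaves form independent pairs, so $g=0$. On each slice, take a weak limit of Lebesgue measure times the law of $p$, using compactness of $\mathcal M$. Disintegration and summation by parts against smooth test functions give the assertions. ∎

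We next examine the stability of the unbiased fixed point. For even $p$, the linearization of $\mathcal B$ is $k\mathcal T_p$, where

$$\mathcal T_p=SM_{Sp}^{k-1}S.$$

Since $k-1$ is even, Lemma 2(iii) gives $0\le\mathcal T_p\le S^2$. This operator commutes with $R$.

Along a segment $p_t=p+t\delta$ in $\mathcal M_e$, the function $P(t)=\Phi(p_t)$ satisfies

$$P'(t)=C(\delta,p_t-\mathcal Bp_t),\qquad P''(t)=C\big[\|\delta\|^2-k(\delta,\mathcal T_{p_t}\delta)\big].\tag{10}$$

The operators $M_{Sp_t}$ are self-adjoint, commute, and are affine in $t$. By the spectral theorem, *$P''$ is concave*. A related convexity property of centered Ising spins is used in [18] for fully connected models.

**Lemma 5.** *$\Phi$ has a unique minimizer $p_*$ in $\mathcal M_e$. It satisfies $\mathcal Bp_*=p_*$, and $\mathcal T:=\mathcal T_{p_*}$ has norm at most $1/k$ on $\mathcal H_e$.*

*Proof.* At a minimizer $p$, the direction $\delta=\mathcal Bp-p$ in (10) shows that $\mathcal Bp=p$. Hence $P''(0)\ge0$ for every $\delta\in\mathcal M_e-p$.

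On a segment between two minimizers, $P''$ is concave, nonnegative at both ends, and has integral zero. It therefore vanishes. Let $\zeta=S\delta$, and let $D$ be multiplication by the zero-mass combination $\zeta$. The leading coefficient of $P''$ gives $(\zeta,D^{k-1}\zeta)=0$, so $D\zeta=0$. By commutativity $D^2=0$, and hence $D=0$.

This means that $M_\mu\zeta=\zeta$ for every message $\mu$. But $M_{e_H}\to0$ weakly as $H\to\infty$, because $V(\mu,e_H,\mu')$ becomes additive in $\mu,\mu'$. Thus $\zeta=0$, proving uniqueness.

The set $\mathcal M_e-p_*$ is invariant under $\mathcal T$, since $\mathcal T(\mu-p_*)=S((Sp_*)^{k-1}S\mu)-p_*$. For $\delta$ in this set we get $k(\delta,\mathcal T^{2j+1}\delta)\le(\delta,\mathcal T^{2j}\delta)$ for every $j$. The spectral measure of $\delta$ therefore lies in $[0,1/k]$. Such vectors span a dense subspace of $\mathcal H_e$. ∎

The odd directions behave differently. The following bound replaces the marginality identity of the SK model [3–5]. Marginal stability on the Bethe lattice was studied by Parisi [19].

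**Proposition 6.** *The norm $\lambda$ of $\mathcal T$ on $\mathcal H_o$ is at least $k^{-1/2}$.*

*Proof.* Let $D_x$ postpone to time $x$ all randomness revealed before $x$, with $D_0$ the identity. Then

$$Q_{D_x\mu}(\tau)=\prod_BQ_\mu(\tau_B),$$

where $B$ runs over the blocks at time $x$. Thus $D_x$ extends to all messages and is continuous in $x$.

Let $x_0$ be the largest $x$ with $D_xp_*=p_*$. If $x_0=1$, then $p_*=0$, $\mathcal T=S^2$ and $\lambda=\theta$, as required. Otherwise take $\eta>0$ small, and put

$$x=x_0+\eta,\qquad\bar p=D_xp_*,\qquad\delta=\bar p-p_*\ne0,\qquad\bar{\mathcal T}=\mathcal T_{\bar p}.$$

We bound $(\delta,\bar{\mathcal T}^j\delta)$ from both sides.

*Lower bound.* Let $E$ be the event that $\tau$ branches during $[x_0,x]$. The vector $\delta$ vanishes off $E$.

Given the genealogy of $j<n$ specified replicas, they form a block at time $x$ with probability at most

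$$\prod_{i=j}^{n-1}\frac{i-j+x}i\le x\Big/\binom{n-1}{j-1}.$$

Given the blocks and their genealogies, $E$ has probability at most $n^2\eta/x$, and it requires at least two blocks. Since $\binom nj/\binom{n-1}{j-1}=n/j$, we obtain

$$\int_E\sum_Bf(\tau_B)^2\,dP_n\le n^3\eta\|f\|^2\qquad(f\in\mathcal H).$$

By Cauchy–Schwarz over the blocks, $\|1_ES(D_x\mu-D_x\mu')\|\lesssim\sqrt\eta\,\|\mu-\mu'\|$ for all messages $\mu,\mu'$.

Now $\bar p=SD_x((Sp_*)^k)$ and $\mathcal B\bar p=SD_x((S\bar p)^k)$. It follows that $|(\delta,\bar p-\mathcal B\bar p)|\lesssim\sqrt\eta\|\delta\|^2$. On the segment from $p_*$ to $\bar p$ we have $P'(0)=0$ and $P''(0)\ge0$, so concavity gives $P''(1)\le2P'(1)$. By (10) and Jensen's inequality,

$$(\delta,\bar{\mathcal T}^j\delta)\ge\Big(\frac{1-O(\sqrt\eta)}k\Big)^j\|\delta\|^2.\tag{11}$$

*A path functional.* Let $\mu\in\mathcal M$ be finite, with no jump time before $x_0$. It will tend to $p_*$ at the end. Let $\omega$ be its state at time $x$, with law $u$, so that $\bar\mu:=D_x\mu=[u]$. Let $\xi_\omega\in\mathcal H$ be the derivative of $[(1-t)u+t1_\omega]$ at $t=0$. Then $\mathbb E\xi_\omega=0$. Every vector in the span $\Xi$ of the $\xi_\omega$ is the velocity of a curve $[u_t]$ through $\bar\mu$.

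Take a path of $j$ spins, joined by factors $1+\theta\sigma\sigma'$. Each spin receives $k-1$ independent side messages $S\bar p$, and the ends receive $S\mu_1$ and $SR\mu_2$. Let $G(\mu_1,\mu_2)$ be $\psi$ of the log partition function, defined by continuity in the side messages. For $j=0$ put $G=V(\mu_1,R\mu_2)$.

The function $G$ is symmetric, and its oscillation on $\mathcal M^2$ is at most $4\beta$ for every $j$. By (3),

$$G(\mu_1,\mu_2)=-(\mu_1,\mathcal A^j\mu_2)+\text{a function of }\mu_2,\qquad\mathcal A\mu=S((S\bar p)^{k-1}S\mu).\tag{12}$$

Its mixed derivative is therefore $-(\xi,\bar{\mathcal T}^j\xi')$. We claim that

$$|(\xi,(\bar{\mathcal T}^j-\mathcal T^j)\xi')|\lesssim_j\eta\|\xi\|\|\xi'\|\qquad(\xi,\xi'\in\Xi).\tag{13}$$

To see this, approximate $Sp_*$ by finite side messages with no jump time before $x_0$. Let $f$ be the path functional with ends $[u_t]$ and $[u'_{t'}]$, given the side states at time $x$. By Lemma 2(iii), its first derivatives are $O(\|\xi\|)$ and $O(\|\xi'\|)$, and its mixed derivative is at most $\|\xi\|\|\xi'\|$ in absolute value. The original side messages give $\psi(f)$, and the postponed ones give $\bar\psi(f)$. Lemma 1 and strong continuity of multiplication prove (13).

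*Upper bound.* Put

$$W(\omega,\omega')=e^{x(G(\omega,\omega')-G(\bar\mu,\bar\mu))},\qquad w(\omega)=\sum_{\omega'}u(\omega')W(\omega,\omega').$$

Both are bounded above and below, uniformly in $j$. Differentiating with (4) and (12) gives

$$W(\omega,\omega')-w(\omega)w(\omega')=-x(\xi_\omega,\bar{\mathcal T}^j\xi_{\omega'}),\qquad w(\omega)-1=-x(\xi_\omega,\mathcal A^j\bar\mu).\tag{14}$$

Let $\langle\cdot\rangle$ be the cascade for two independent copies of $(\mathcal F_{xt})_{0\le t\le1}$, with primes marking the second copy. Then $xG(\mu,\mu)$ and $xG(\mu,\bar\mu)$ exceed $xG(\bar\mu,\bar\mu)$ by $\mathbb E\log\langle W\rangle$ and $\mathbb E\log\langle w\rangle$, respectively. By additivity, $2\mathbb E\log\langle w\rangle=\mathbb E\log\langle ww'\rangle$. So, with $\delta_\mu=\bar\mu-\mu$,

$$(\delta_\mu,\bar{\mathcal T}^j\delta_\mu)=-x^{-1}\mathbb E\log(1-xY),\qquad Y=\frac{\langle(\xi,\bar{\mathcal T}^j\xi')\rangle}{\langle ww'\rangle}.$$

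Let $\Sigma_t$ be the covariance operator of $\mathbb E[\xi_\omega\mid\mathcal F_t]$. It vanishes for $t<x_0$. The quantity $1-xY=\langle W\rangle/\langle ww'\rangle$ is bounded above and below, and two replicas split at a uniform time. Hence

$$(\delta_\mu,\bar{\mathcal T}^j\delta_\mu)-\mathbb EY\ \asymp\ x\,\mathbb E\langle(\xi,\bar{\mathcal T}^j\xi')\rangle^2=\int_{x_0}^x\operatorname{tr}(\Sigma_t\bar{\mathcal T}^j\Sigma_t\bar{\mathcal T}^j)\,dt,\tag{15}$$

with constants independent of $j$.

Put $I=\int_{x_0}^x\operatorname{tr}\Sigma_t^2\,dt$. The tilt by $\log w+\log w'$ is a product, so $\mathbb EY=(y,\bar{\mathcal T}^jy)$, where

$$y=\mathbb E\frac{\langle\xi\rangle}{\langle w\rangle}=\mathbb E\frac{\langle\xi\rangle(1-\langle w\rangle)}{\langle w\rangle}.$$

The covariance of $\langle\xi\rangle$ is $x^{-1}\int\Sigma_t\,dt$. By (14) and Cauchy–Schwarz, $\|y\|\lesssim\int\|\Sigma_t\|\,dt\le\sqrt{\eta I}$. Thus $0\le\mathbb EY\lesssim\eta I$.

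For $j=0$, (15) gives $I\lesssim\|\delta_\mu\|^2$. For general $j$, use (13) and $\operatorname{tr}(\Sigma A\Sigma A)\le\|A\|^2\operatorname{tr}\Sigma^2$, with $A$ the compression of $\bar{\mathcal T}^j$ to $\Xi$. This yields

$$(\delta_\mu,\bar{\mathcal T}^j\delta_\mu)\lesssim\big[\eta+(\|\mathcal T\|^j+O_j(\eta))^2\big]\|\delta_\mu\|^2.$$

Let $\mu\to p_*$, compare with (11), and let $\eta\to0$. We obtain $k^{-j}\lesssim\|\mathcal T\|^{2j}$ for every $j$, so $\|\mathcal T\|\ge k^{-1/2}$. By Lemma 5 this norm comes from $\mathcal H_o$. ∎

At bias $\rho$, BP multiplies an odd perturbation of $p_*$ by $k\rho\mathcal T$. Proposition 6 thus says that $p_*$ is unstable when $\rho>\rho_c$. It remains to turn this dynamical instability into an equilibrium transition. We show that, without a transition, the response to a small source would be bounded. The next lemma says what such a bound implies.

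**Lemma 7.** *Let $\rho$ be uniform on $[0,\bar\rho]$, and let $h\in[0,\bar h]$ be independent of it, with $\bar h<1$. For a sequence $r\downarrow0$, let $p$ be a random solution of (8) with*

$$\mathbb E\|p_o\|^2=O(r^2),\qquad\mathbb E\Phi(p_e)\to F_0.$$

*Assume one of the following.*

*(I) $h=0$, $H=r$ and $f=SM_{Sp_*}^k\iota$.*

*(II) $h>0$, $H=0$ and $\nu_o/r\to f$.*

*Then the spectral measure $\chi$ of $f$ for $\mathcal T$ vanishes above $1/(k\bar\rho(1-\bar h))$.*

*Proof.* By compactness and Lemma 5, $p\to p_*$ almost surely along a subsequence. We have

$$(e_Ha^k)_o=\tfrac12M_a^k(e_H-e_{-H})+\rho M_{e_{-H}}\sum_{i=0}^{k-1}M_a^iM_{Ra}^{k-1-i}Sp_o.$$

These operators and their adjoints converge strongly. So every weak limit $z$ of $p_o/r$ solves $(1-(1-h)k\rho\mathcal T)z=\alpha f$, with $\alpha=1$ in (I) and $\alpha=h$ in (II). Fatou's lemma gives

$$\mathbb E\int\frac{\alpha^2\,\chi(dt)}{(1-(1-h)k\rho t)^2}<\infty.$$

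For $t>1/(k\bar\rho(1-\bar h))$, the integral over $\rho$ diverges. ∎

We can now determine the phase boundary.

*Proof of the Theorem.* At $\rho=H=0$, (9) gives $\partial_ng\ge0$ and $\partial_lg\ge0$. Since also $\partial_\rho g\ge0$,

$$g(n,l,\rho,0)\ge0.\tag{16}$$

For even $\nu$, equation (8) forces $p\to\nu$ as $l\to\infty$, uniformly for $n\le1$. Hence

$$0\le g(1,0,0,0)\le\lim_{l\to\infty}g(1,l,0,0)=\Phi(\nu)-F_0.$$

This is the interpolation bound of [20]. Letting $\nu\to p_*$ shows that $F_N(0,0)\to F_0$.

*Part (a).* We use Nishimori's gauge transformation. Let $\rho<\rho_c$, and take uniform signs $x_i$ and independent signs $b_i$ of mean $\kappa$. Put $J'_{ij}=J_{ij}x_ix_j$ and $y_i=x_ib_i$. Given the graph, the density of $(J',y)$ with respect to the uniform law has second moment

$$2^{-N}\sum_\sigma\prod_{ij}(1+\rho^2\sigma_i\sigma_j)\prod_i(1+\kappa^2\sigma_i)\le\prod_{\text{cycles }\Gamma}(1+\rho^{2|\Gamma|})\prod_{\text{paths }\Gamma}(1+\kappa^4\rho^{2|\Gamma|}).$$

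The inequality follows by expanding in edge sets and decomposing each set into simple cycles and paths. Since $k\rho^2<1$ and short cycles are rare, the mean relative entropy of $(J',y)$ is at most $o(N)+O_\rho(\kappa^4N)$.

Take $\kappa=0$. The entropy inequality for functions with bounded differences gives $F_N(\rho,0)-F_N(0,0)\to0$. Uniform Lipschitz continuity in $\rho$ extends this to $\rho_c$.

For $\kappa>0$, Jensen's inequality shows that replacing the gauge-transformed field $Hx_i$ by $(H/\kappa)y_i$ can only increase $F_N$. For uniform $y$, this field adds at most $\log\cosh(H/\kappa)$ per spin. The entropy inequality, conditionally on $J'$, then gives

$$F_N(\rho,H)-F_N(\rho,0)\lesssim_\rho H^2/\kappa^2+H\kappa+o(1).$$

The choice $\kappa=H^{1/3}$ proves $m_*(\rho)=0$.

*Setup for (b) and (c).* Expand $V$ in $\gamma=a_o$. The linear term vanishes by symmetry, and the others are $O(\|\gamma\|^2)$ by Lemma 2(iii). Together with the Lipschitz continuity of the product, this gives

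$$\Phi_{\rho,H}(p)\ge\Phi(p_e)-O(H+\|p_o\|^2),\qquad|m(p)|\lesssim H+\|p_o\|.\tag{17}$$

Suppose that $\liminf F_N(\rho_1,0)\le F_0$ for some $\rho_1>\rho_c$. Apply Proposition 4 along a sequence attaining this limit, so that $g(1,0,\rho_1,0)=0$. Fix $\rho_2<\rho_1$ and $\eta>0$ such that $\bar\rho:=\rho_2-2\eta$ satisfies $\bar\rho(1-\eta^2)>\rho_c$. Constants may now depend on these choices.

On $l=H=0$ and $n\ge\frac12$, (9) and (17) give $\partial_ng\ge-O(1)\,\partial_\rho g$. Such inequalities integrate along families of curves, by Fubini's theorem and continuity. With (16), we find $n_0<1$, independent of $\nu$, such that

$$g(n,0,\rho,0)=0\qquad\text{on }[n_0,1]\times[0,\rho_2].\tag{18}$$

We also use the following *averaging bound*. Fix $l$ and $H$, and suppose $0\le g\le\Lambda$ on a rectangle $[n_1,n_2]\times[0,\rho']$. Integrating (9) and using (17), the averages over this rectangle satisfy

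$$\mathbb E\|p_o\|^2\lesssim\frac{\Lambda}{\rho'n_1},\qquad\mathbb E\Phi(p_e)-F_0\lesssim\frac{\Lambda}{n_2-n_1}+\frac{\Lambda}{\rho'n_1}+H.\tag{19}$$

*Part (b).* Let $C=4$ and $H=0$. Put $V_2=V(\gamma,\gamma,a_e,a_e)$ and $V_4=V(\gamma,\gamma,\gamma,\gamma)$. By (3), $V_4=-\|\gamma^2\|^2$. Multilinearity and symmetry give

$$V(a,a,a,a)-V(a_e,a_e,a_e,a_e)=6V_2+V_4,\qquad\rho(p_o,\mathcal B_{\rho,0}p)=3V_2+V_4.$$

We therefore have the exact identity

$$\Phi_{\rho,0}(p)=\Phi(p_e)+\|\gamma^2\|^2+2\rho(p_o,\mathcal B_{\rho,0}p-p).\tag{20}$$

By (8), $\mathcal B_{\rho,0}p-p=\frac l{4n}(p-\nu)$. Hence $\partial_ng\ge-\frac l{2n}\|\nu_o\|\,\mathbb E\|p_o\|$. Along a curve on which $l$ and $\rho+\sqrt{l/n}$ are constant,

$$\frac{dg}{dn}\ge\mathbb E\Big[\sqrt{l/n}\,\|p_o\|^2-\frac l{2n}\|\nu_o\|\|p_o\|\Big]\ge-\frac1{16}(l/n)^{3/2}\|\nu_o\|^2.\tag{21}$$

Fix $\mu\in\mathcal M$. Choose a finite $\nu$, with rational jump times, within $r^2$ of $(1-r)p_*+r\mu$. On the rectangle in (18) we have $0\le g(n,l,\rho,0)\lesssim l$. By (19) and Lemma 5, $p_e\to p_*$ in measure on this rectangle as $l\to0$.

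Since $\partial_lg\le\frac12\mathbb E(\|p_e-\nu_e\|^2+\|\nu_o\|^2)$, the average of $g$ over $[n_0,1]\times[\rho_2-\eta,\rho_2]$ is at most $\frac l2(\|\nu-p_*\|^2+o(1))$ as $l\to0$. Choose $l=l(r)\le n_0\eta^2/2$ so small that this is $O(lr^2)$.

Now start from any $n\in[l/\eta^2,2l/\eta^2]$ and $\rho\le\bar\rho$. Following the curve in (21) raises $\rho$ by at most $\eta$ and lowers $g$ by at most $l\|\nu_o\|^2$. A further increase of $\rho$, which cannot lower $g$, reaches any point of the rectangle just averaged over. Consequently

$$0\le g(n,l,\rho,0)\lesssim lr^2\qquad\text{on }[l/\eta^2,2l/\eta^2]\times[0,\bar\rho].$$

On this rectangle $h\le\eta^2$, and the law of $h$ does not depend on $r$. By (19), Lemma 7(II) applies with $f=\mu_o$. These vectors span a dense subspace of $\mathcal H_o$, so

$$\lambda\le\frac1{k\bar\rho(1-\eta^2)}<k^{-1/2}.$$

This contradicts Proposition 6.

*Part (c).* We use a uniform field and set $l=0$. Along the segment $(\rho+2\eta t,(1-t)H)$, $0\le t\le1$, (9) and (17) give

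$$dg/dt\ge Cn\eta\,\mathbb E\|p_o\|^2-O(H^2+H\,\mathbb E\|p_o\|)\ge-O(H^2).$$

Thus (18) gives $g(n,0,\rho,H)\lesssim H^2$ on $[n_0,1]\times[0,\bar\rho]$. Also $g\ge0$ there, since $F_N$ is even and convex in $H$. By (19) and Lemma 7(I), the vector $f=SM_{Sp_*}^k\iota$ has no spectral mass in $[k^{-1/2},\infty)$. We show that (1) makes this impossible.

Choose $\kappa>\sqrt k$ such that (1) still holds with $k$ replaced by $\kappa^2$. Write an odd vector $z\neq0$ as $z_1\iota+z'$, where $z'$ has only components with $n\ge3$. If $\|z\|\le\kappa\|S^2z\|$, then $(1-\kappa^2\theta^6)\|z'\|^2\le(\kappa^2\theta^2-1)z_1^2$. Hence

$$\|z\|\le\kappa\|S^2z\|\quad\Longrightarrow\quad2\theta\|z'\|<(1-\theta^2)|z_1|.\tag{22}$$

For any message $\mu$, differentiation in the field gives $(\iota,M_\mu\iota)=1-\int Q_\mu\,dP_2\ge0$. For $\mu\in\mathcal M_\theta$ this is at least $1-\theta^2$, while $\|M_\mu\iota\|\le1$. So, if $z_1\ge0$,

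$$(M_\mu\iota,z)\ge(1-\theta^2)z_1-\theta\sqrt{2-\theta^2}\,\|z'\|.\tag{23}$$

By (1), $\theta^3<k^{-1/2}\le\lambda$. The compression of $\mathcal T$ to $\mathcal H_o\cap\iota^\perp$ has norm at most $\theta^3$, and differs from $\mathcal T$ on $\mathcal H_o$ by an operator of finite rank. Therefore $\lambda$ has an odd eigenvector $v$.

Put $z=M_{Sp_*}^{k-1}Sv$. Then $Sz=\lambda v$, so $z\ne0$ and $\|z\|\le\lambda^{-1}\|S^2z\|$. By (22) and (23), $(f,v)=(M_{Sp_*}\iota,z)\ne0$. This is the desired contradiction, and it proves the assertion on the free energy.

Finally, let $\rho_c<\rho_1\le\min(1,\kappa/k)$. Apply Proposition 4 along any sequence, with $n=1$ and $l=H=0$. We now know that $g$ vanishes at $\rho_c$ and is positive at $\rho_1$. So $\mathbb E\|p_o\|^2>0$ on a subset of $(\rho_c,\rho_1)$ of positive measure.

For a fixed point with $p_o\ne0$, put $\pi=a^k$ and $z=\pi_o$. Then $p_o=Sz$ and $a_o=\rho S^2z$. Lemma 2(iii) gives $\|z\|\le k\rho\|S^2z\|$, so (22) applies. After a flip we may assume $z_1>0$. Using (23) and $\sqrt{2-\theta^2}+\theta^2\le2$,

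$$m(p)=(M_{a_e}\iota,z)+\rho(M_{\pi_e}\iota,S^2z)\ge(1-\theta^2)z_1-\big(\theta\sqrt{2-\theta^2}+\theta^3\big)\|z'\|>0.$$

The last assertion of Proposition 4 gives $m_*>0$ on a subset of positive measure. ∎

To summarize, the boundary left open in the $C=4$ diagram of [1] is vertical at every positive temperature below the multicritical point, as a transition of the free energy. For every even $C\ge4$ the same holds in the range (1), where the line also marks the onset of magnetization. The position of the line does not depend on temperature because the odd BP operator keeps norm at least $k^{-1/2}$ throughout the SG phase.

Several questions remain open. Odd $C$ and zero temperature are not covered. For even $C\ge6$ outside (1), the instability is proved, but we lack a substitute for identity (20). For $C=4$ outside (1), we obtain ferromagnetic correlations without showing that the magnetization itself is nonzero. Within (1), we have not shown that $m_*$ is positive at every bias above $\rho_c$.
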